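# The Critical Noise for Recursive Reconstruction with $L$ Symbols

Claude

*Autonomous unpublished manuscript*

## Abstract

A random bit is broadcast down a periodic tree whose period has $d$ leaves, all at depth $h$, and each edge flips it with probability $\epsilon$. We consider algorithms which pass one of $L$ symbols from each copy of the period towards the root, by rules that may be random and may depend on the generation. For symmetric algorithms, those which treat the two labels alike, Mossel found the critical $\epsilon$ for a single rule with $L=2$. We find it for every $L$: symmetric reconstruction is possible if and only if $\lambda_L(d)(1-2\epsilon)^h>1$. Here $\lambda_L(d)$ is the growth rate of an extremal problem on independent bits, so the shape of the period is irrelevant. On regular trees we prove the corresponding exact criterion without symmetry, for all but finitely many pairs $(d,L)$. We also show that $\lambda_3(2)=4/3$, and that for fixed $L$ and $d\to\infty$ the growth rate is determined by the optimal $L$-point quantizer of the normal law.

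## 1 Introduction and Main Results

Let $T$ be a finite rooted tree with $d\ge2$ leaves, all at depth $h$. Put $T_1=T$, and obtain $T_{n+1}$ by attaching a copy of $T$ to every leaf of $T_n$. The root receives a uniform label $\sigma\in\{-1,1\}$. The label is passed down the tree and is reversed on each edge independently with probability $\epsilon\in(0,1/2)$. Throughout,
$$\theta=(1-2\epsilon)^h .$$

Without restrictions on the algorithm, the leaves of $T_n$ give a non-vanishing advantage in guessing $\sigma$ when $d\theta^2>1$, and not when $d\theta^2<1$ (Evans, Kenyon, Peres and Schulman [3]). For regular trees, Bleher, Ruiz and Zagrebnov [2] had shown that the advantage vanishes whenever $d\theta^2\le1$.

Mossel [8] studied algorithms which apply one Boolean function recursively, so that each copy of $T$ reports a single bit. His theorem says that such an algorithm can succeed exactly when $m_d\theta>1$, where
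$$m_d=2^{1-d}\lceil d/2\rceil\binom d{\lceil d/2\rceil}. \tag{1}$$
As noted in [6], this concerns functions which commute with reversal of the labels. In [8, Section 5.3] he asked whether a larger finite alphabet must still lose something, what the critical $\epsilon$ is for each alphabet size, and which algorithms attain it.

Jain, Koehler, Liu and Mossel [6] answered the first question for regular trees, allowing random rules that depend on the generation. They showed that $L$ symbols lower the critical $\epsilon$ by an amount between $L^{-C_d}$ and $L^{-c_d}$. Thresholds of particular algorithms are also known. For instance, Fitch's parsimony uses three symbols and has threshold $1/8$ on the binary tree (see [11], [9]). To our knowledge, the optimal threshold has not been identified for any $L\ge3$. We address the second and third questions, for the algorithms of [6].

**Definitions 1.1:**

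1. An *$L$-symbol algorithm*, $L\ge2$, is a sequence $\mathbf A$ of random maps $A_0:\{-1,1\}\to[L]$ and $A_k:[L]^d\to[L]$, $k\ge1$. Each leaf of $T_n$ applies $A_0$ to its label. Each vertex at distance $kh$ from the leaves applies $A_k$ to the $d$ messages at the leaves of its copy of $T$. Different vertices use independent randomness. We write $Y_n$ for the message at the root.

2. The algorithm is *symmetric* if there are involutions $\iota_k$ of $[L]$ such that, in law, $A_0(-s)=\iota_0A_0(s)$ and $A_k(\iota_{k-1}y_1,\dots,\iota_{k-1}y_d)=\iota_kA_k(y_1,\dots,y_d)$.

3. The problem is *(symmetrically) solvable with $L$ symbols* if there is a $\delta>0$ such that for every $n$ some (symmetric) $L$-symbol algorithm allows $\sigma$ to be guessed from $Y_n$ with probability at least $1/2+\delta$.

4. Run the algorithm on independent uniform signs $\xi_1,\dots,\xi_{d^n}$ instead of the labels, and put
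$$V_n=\max_{\mathbf A\text{ symmetric}}\mathbf E\big|\mathbf E[\xi_1+\dots+\xi_{d^n}\mid Y_n]\big|,\qquad \lambda_L(d)=\lim_{n\to\infty}V_n^{1/n}. \tag{2}$$
Maximizing over all $L$-symbol algorithms gives $V_n^*$ and $\lambda_L^*(d)$.

The limits exist by Lemma 2.2. Neither $\epsilon$ nor the shape of $T$ enters (2).

**Theorem 1.2:** *For every $T$ and every $L\ge2$, the problem is symmetrically solvable with $L$ symbols if and only if*
$$\lambda_L(d)(1-2\epsilon)^h>1 .$$
*In that case one symmetric algorithm works for all $n$. Its rules $A_k$, $k\ge1$, are periodic in $k$, and each depends on its inputs only through a sum of real scores attached to the symbols.*

Thus for every alphabet the threshold depends only on $d$ and $h$, and it is reached by votes in which all leaves of $T$ have equal weight. Symmetry is a real restriction: $\lambda_2^*(d)>\lambda_2(d)$ for every even $d$ (Section 6.1). On regular trees we can nearly always remove it.

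**Theorem 1.3:** *For all but finitely many pairs $(d,L)$, the problem on the $d$-ary tree ($h=1$) is solvable with $L$ symbols if and only if*
$$\lambda^*_L(d)(1-2\epsilon)>1 .$$

For these pairs, this identifies the threshold that was bounded in [6], and settles the critical point as well. We have no closed formula for the growth rates in general. The next result says that the finite maximization in (2) determines them up to a factor $1+O(1/n)$, and it evaluates them in some cases.

**Proposition 1.4:**

*(a) If $(d,L)\ne(2,2)$, then $V_n/2\le\lambda_L(d)^n\le10^5V_n$ for all $n$. The same holds for $V_n^*$ and $\lambda^*_L(d)$.*

*(b) $\lambda_2(d)=m_d$ and $\lambda_3(2)=4/3$.*

*(c) Let $G$ be standard normal and let $D_L=\min_{|Q|\le L}\mathbf E\,\mathrm{dist}(G,Q)^2$. For fixed $L$,*
$$\lim_{d\to\infty}\lambda_L(d)^2/d=\lim_{d\to\infty}\lambda^*_L(d)^2/d=1-D_L .$$

By (b), the case $L=2$ of Theorem 1.2 gives Mossel's threshold. It also follows that no symmetric three-symbol algorithm on the binary tree has a better threshold than parsimony.

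Section 2 studies (2) and builds a norm from it. In Section 3 we construct the algorithms. In Section 4 we compare the noisy problem with (2) in the convex order, and prove Theorem 1.2 and Proposition 1.4. Theorem 1.3 is proved in Section 5. Section 6 contains an example and open problems.

## 2 Independent Bits

This section and the next apply to both classes of algorithms, and we write $V_n,\lambda$ for either pair of quantities. In the symmetric class, all variables to which we apply these notions are symmetric, and couplings are invariant under $(X,Y)\mapsto(-X,-Y)$.

Let $\xi$ be a uniform sign, and let $X^{(k)}$ denote the sum of $k$ independent copies of $X$. Then $m_d=\mathbf E|\xi^{(d)}|\ge\sqrt{d/2}$. A variable is *$L$-valued* if it takes at most $L$ values. For a centered variable $X$ put
$$\pi_X(t)=\mathbf E(X-t)_+,\qquad \ell_X(p)=\max\{\mathbf E[X\varphi]:0\le\varphi\le1,\ \mathbf E\varphi=p\}.$$
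The function $\ell_X$ is the integral of the upper quantile function of $X$, so it is concave.

We write $X\preceq Y$ if $\mathbf Ef(X)\le\mathbf Ef(Y)$ for all convex $f$. We use the following standard facts (see [10, Chapter 3]). For centered variables, $X\preceq Y$ is equivalent to $\pi_X\le\pi_Y$, to $\ell_X\le\ell_Y$, and to the existence of a coupling with $X=\mathbf E[Y\mid X]$ (Strassen's theorem). The order is preserved by adding an independent variable. Ordered variables with the same finite variance have the same law.

For centered $X\in L^4$, define $V_n(X)$ as the supremum in (2) with the $\xi_i$ replaced by independent copies of $X$, and with $A_0$ defined on $\mathbb R$. A *chain from $X$* is a sequence of $L$-valued variables with
$$X_0\preceq X,\qquad X_{k+1}\preceq X_k^{(d)} .$$

**Lemma 2.1:** *$V_n(X)$ is the supremum of $\mathbf E|X_n|$ over chains from $X$. Moreover:*

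*(a) $V_n(\cdot)$ is monotone for $\preceq$, $V_n(tX)=|t|V_n(X)$, and $V_n(X+Y)\le V_n(X)+V_n(Y)$ for every coupling.*

*(b) $V_{n+1}(X)\le V_n(X^{(d)})$, with equality if $X$ is $L$-valued.*

*(c) $\frac12\|X\|_1V_n\le V_n(X)\le\|X\|_\infty V_n$.*

**Proof:** Given an algorithm, let $X_k$ be the conditional mean of the sum of the $d^k$ inputs given $Y_k$. These variables form a chain by Jensen's inequality. Conversely, given a chain, use the values of $X_k$ as the symbols in generation $k$. A vertex adds its $d$ inputs and draws $X_{k+1}$ from its conditional law given that sum, under Strassen's coupling. The leaves draw $X_0$ in the same way. In the symmetric class we first multiply each coupled pair by an independent sign.

This proves the first assertion, and with it (b), monotonicity and homogeneity. A random function of $X+Y$ is also a random function of $X$ alone, and of $Y$ alone. Hence the triangle inequality gives subadditivity.

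For (c), note that $X\preceq\|X\|_\infty\xi$. Also, draw a sign $\tau$ with $\mathbf E[\tau\mid X]=\mathbf 1_{X>0}-\mathbf P[X>0]$. Then $\tau$ is uniform and $\mathbf E[X\mid\tau]=\frac12\|X\|_1\tau$, so $\frac12\|X\|_1\xi\preceq X$. □

**Lemma 2.2:** *The limit $\lambda$ exists, $m_d\le\lambda\le\sqrt d$, and $V_n\le2\lambda^n$. If $(d,L)\ne(2,2)$, then also*
$$V_n(X)\le750\,V_n\|X\|_4,\qquad \lambda^n\le10^5V_n .$$

**Proof:** By Lemma 2.1,
$$V_{k+n}=\sup V_n(X_k), \tag{3}$$
where the supremum is over chains from $\xi$. Thus $V_{k+n}\ge V_kV_n/2$. Majority and the Cauchy–Schwarz inequality give $m_d^n\le V_n\le d^{n/2}$. The first sentence now follows from Fekete's lemma.

Let $(d,L)\ne(2,2)$. Put $\mu=m_d$ if $d\ge3$, and $\mu=4/3$ if $d=2$. If $X$ is uniform on $\{-1,0,1\}$, then $\mathbf E[X^{(2)}\mid\operatorname{sgn}X^{(2)}]$ has the law of $\frac43X$. So $V_n\ge\frac23\mu^n$ in all cases. Using $m_3=m_4=3/2$, we also have
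$$d\le0.8\mu^4,\qquad d^2\le4\mu^4 .$$
The sequence $U_n=\max_{k\le n}\mu^{n-k}V_k$ satisfies $V_n\le U_n\le3V_n$ and $U_{n+1}\ge\mu U_n$. We will use twice the bound
$$\|X^{(d)}\|_4^4\le d\|X\|_4^4+3d^2\|X\|_2^4. \tag{4}$$

We first show by induction that $V_n(X)\le250U_n\|X\|_4$. This is clear for $n=0$. Suppose that $\|X\|_4=1$. Let $X''$ be $X\mathbf 1_{|X|>4}$ minus its mean, and let $X'=X-X''$. Then $\|X'\|_\infty\le5$, $\|X''\|_2\le1/4$ and $\|X''\|_4\le65/64$. By (4), $\|(X'')^{(d)}\|_4\le0.98\mu$. Therefore
$$V_{n+1}(X)\le5V_{n+1}+V_n\big((X'')^{(d)}\big)\le5U_{n+1}+245\mu U_n\le250U_{n+1}.$$

Next, every chain from $\xi$ satisfies $\|X_k\|_4\le27U_k$. This is true for $k=0$. If it holds for $k$, then $\|X_k\|_2^4\le\|X_k\|_1^{4/3}\|X_k\|_4^{8/3}\le(27U_k)^4/81$, and (4) gives
$$\|X_{k+1}\|_4^4\le(27\mu U_k)^4(0.8+12/81)\le(27U_{k+1})^4 .$$

Now (3) yields $V_{k+n}\le250\cdot27\cdot9\,V_kV_n$. So $10^5V_n$ is submultiplicative, and $\lambda^n\le10^5V_n$. □

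For $(d,L)\ne(2,2)$ define
$$N(X)=\limsup_{n\to\infty}\lambda^{-n}V_n(X).$$
This is modeled on the extremal norms used for the joint spectral radius [1]. The two lemmas give the following.

**Lemma 2.3:** *$N$ is homogeneous, subadditive and monotone for $\preceq$. There are absolute constants $c,C>0$ such that*
$$c\|X\|_1\le N(X)\le C\|X\|_4,\qquad |N(X)-N(Y)|\le C\|X-Y\|_4 .$$
*If $X$ is $L$-valued, then $N(X^{(d)})=\lambda N(X)$.*

By the quantile coupling, $N$ is continuous under convergence in law with bounded sixteenth moments, uniformly in $d$ and $L$.

## 3 The Lower Bound

We expand around uninformative inputs, as in [8, Lemma 3.1]. The expansion is made over a block of $n$ generations, and the output is then restored to exactly the form of the input.

**Proposition 3.1:** *In either class, and for every $T$ and $L$, if $\lambda\theta>1$ then one algorithm solves the problem for all depths. Its rules are periodic and depend only on sums of scores.*

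**Proof:** Choose $n$ and a chain from $\xi$ with $\theta^n\mathbf E|X_n|>2$. Let $\mathbf A$ be the algorithm built from this chain in Lemma 2.1. Run it on $T_n$ with inputs $\tau_i$ which agree with the leaf labels $\sigma_i$ independently with probability $(1+\rho)/2$. Given $\sigma$, the density of the inputs with respect to the uniform measure is
$$\mathbf E\Big[\prod_i(1+\rho\sigma_i\tau_i)\,\Big|\,\sigma\Big]=1+\rho\,\sigma\theta^n\sum_i\tau_i+O(\rho^2).$$
Hence the laws $P_\pm$ of $Y_n$ given $\sigma=\pm1$ have total variation distance $t=\rho\theta^n\mathbf E|X_n|+O(\rho^2)$. Fix $\rho>0$ so small that $t\ge2\rho$.

Let $g(y)=\operatorname{sgn}(P_+(y)-P_-(y))$ and $b=\mathbf Eg(Y_n)$, so that $\mathbf E[g(Y_n)\mid\sigma]=b+t\sigma$. Draw a sign $\tau$ with
$$\mathbf E[\tau\mid Y_n]=\rho\,(g(Y_n)-b)/t\in[-1,1].$$
Then $\mathbf E[\tau\mid\sigma]=\rho\sigma$. Thus $\tau$ is related to $\sigma$ exactly as $\tau_i$ is related to $\sigma_i$. In the symmetric class $b=0$ and $g\circ\iota_n=-g$, so this step is symmetric.

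Let each leaf send $A_0(\tau_i)$, let each vertex of generation $n$ send $A_0(\tau)$, and repeat the block. The joint law of a label and its message is then periodic in the generation. In no generation are the two independent, since they would then be independent in all later generations, contradicting $t>0$. So the advantage takes finitely many values, all positive. □

## 4 The Upper Bound

As in [6], we describe a message by the law of its posterior mean $x_n=\mathbf E[\sigma\mid Y_n]$. This is a centered $L$-valued variable in $[-1,1]$, and it is symmetric if the algorithm is. The best guess of $\sigma$ succeeds with probability $(1+\mathbf E|x_n|)/2$. Given $\sigma$, the message has density $1+\sigma x_n$ with respect to its unconditional law.

Let $W(x)$ be the posterior mean of the root label of $T$ when each leaf carries a message of type $x$. Then
$$x_{n+1}\preceq W(x_n). \tag{5}$$
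The variable $W(x)$ is computed by two operations. Moving up an edge multiplies a posterior mean by $1-2\epsilon$. Merging two conditionally independent observations of one label, with posterior means $u$ and $v$, gives the variable $u\oplus v$ defined by
$$\mathbf Ef(u\oplus v)=\mathbf E\Big[(1+uv)f\Big(\frac{u+v}{1+uv}\Big)\Big].$$
On the right, and in the sums below, the variables are independent.

The next two lemmas take the place of the domination lemma of [3] that was used in [8]. They are a linearized form of it, with information on strictness. For related comparisons of symmetric channels see [5], and see [13], where strict inequalities are also propagated through convolutions.

**Lemma 4.1:** *Let $u,v$ be symmetric with finitely many values in $(-1,1)$, and with maxima $\alpha,\beta>0$. Then $u\oplus v\preceq u+v$ and $0<\max(u\oplus v)<\alpha+\beta$. Moreover,*
$$\pi_{u\oplus v}(t)<\pi_{u+v}(t)\quad\text{for }|\alpha-\beta|<|t|<\alpha+\beta .$$

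**Proof:** Both variables are symmetric, so we may compare their absolute values. Condition on $|u|=a$ and $|v|=b$. Then $|u+v|$ is uniform on the endpoints of $J=[|a-b|,a+b]$. The variable $|u\oplus v|$ takes the values
$$\frac{a+b}{1+ab},\quad\frac{|a-b|}{1-ab}\qquad\text{with probabilities}\qquad\frac{1+ab}2,\quad\frac{1-ab}2 .$$
These values lie in $J$, and both variables have mean $\max(a,b)$. A convex function lies below its chord on $J$, which proves the comparison.

For $(a,b)=(\alpha,\beta)$ the first value is $\max(u\oplus v)$, and it is interior to $J$. At that point $(\cdot-t)_+$ is strictly below its chord whenever $t$ is interior to $J$. Negative $t$ follow by symmetry. □

**Lemma 4.2:** *Let $x\ne0$ be symmetric with finitely many values in $[-1,1]$, and let $S=\theta x^{(d)}$. Then $W(x)\preceq S$ and $0<\max W(x)<\max S$. Moreover, $\pi_{W(x)}(t)<\pi_S(t)$ for all $|t|<\max S$, except possibly for $t=0$ when $d=2$.*

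**Proof:** Consider a group of $k$ leaves whose observations have been merged at a vertex at distance $j$ above them. Let $w$ be the resulting posterior mean, and put $u=(1-2\epsilon)^jx$ and $m=\max u$. If $k=1$, then $w=u$. For $k\ge2$ we prove the assertions with $(w,u^{(k)},k)$ in place of $(W(x),S,d)$. They are preserved on moving up an edge.

Merge a group $w$ of $k$ leaves with a group $z$ of $l\le k$ leaves. The case $k=1$ is Lemma 4.1. For $k\ge2$ we have
$$w\oplus z\ \preceq\ w+z\ \preceq\ w+u^{(l)}\ \preceq\ u^{(k)}+u^{(l)}, \tag{6}$$
and Lemma 4.1 gives the assertion about the maximum. Fix $0\le t<(k+l)m$. We show that one of the steps in (6) is strict at $t$.

Among the atoms $-lm,-lm+2m,\dots,lm$ of $u^{(l)}$, let $r$ be the nearest to $t$. Then $|t-r|<km$. So the third step is strict at $t$, unless $k=2$ and $t=r$. In that case put $\alpha=\max w\in(0,2m)$. If $l=1$, then $t=m$ lies in $(|\alpha-m|,\alpha+m)$, and the first step is strict. If $l=2$, then $t\in\{0,2m\}$, so $0<|t-\alpha|<2m$, and the second step is strict. □

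To treat the critical point we pass to a limit of nearly optimal algorithms. The next lemma holds in both classes.

**Lemma 4.3:** *Suppose that $(d,L)\ne(2,2)$ and that the problem is solvable. Then there are $a>0$ and centered $L$-valued variables $x_0,x_{-1},x_{-2},\dots$ in $[-1,1]$, symmetric in the symmetric class, such that for all $k<0$,*
$$x_{k+1}\preceq W(x_k),\qquad N(x_k)\le a=N(x_0).$$

**Proof:** Let $a=\limsup_n\sup_{\mathbf A}N(x_n)$. It is positive by Lemma 2.3. Choose depths $n_j\to\infty$ and algorithms with $N(x_{n_j})\to a$. Pass to a subsequence along which $x_{n_j+k}$ converges in law for every $k\le0$, and take these limits. On laws supported in $[-1,1]$, both $N$ and $W$ are continuous, and the convex order and the property of being $L$-valued are closed. □

**Proof of Theorem 1.2:** Proposition 3.1 covers $\lambda\theta>1$. For a symmetric algorithm, (5) and Lemmas 4.2 and 2.1 give $V_j(x_{k+1})\le\theta V_{j+1}(x_k)$. Iterating,
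$$\mathbf E|x_n|\le\theta^nV_n\le2(\lambda\theta)^n .$$
This covers $\lambda\theta<1$. A symmetric two-valued variable is a multiple of $\xi$, so $\lambda_2(d)=m_d$. In particular $\lambda_2(2)=1$, and the pair $(2,2)$ is finished.

Suppose now that $\lambda\theta=1$ and that the problem is symmetrically solvable. Take the variables of Lemma 4.3. None of them is zero, since $x_0\neq0$. We use the following observation. If $X,Y$ are symmetric with finitely many values, $\max X<\max Y$, and $\pi_X<\pi_Y$ on $[0,\max Y)$, then
$$X\preceq(1-\eta)Y\quad\text{for some }\eta>0. \tag{7}$$
Indeed, $\pi_Y-\pi_X$ is bounded below on $[0,\max X]$ by a positive number, and $\pi_X$ vanishes to the right of this interval.

If $d\ge3$, then Lemma 4.2 and (7) give $N(x_0)\le(1-\eta)\lambda\theta N(x_{-1})<a$, a contradiction.

Let $d=2$ and $L\ge3$. Put $S=\theta x_{-2}^{(2)}$ and $b=\max x_{-1}$, so that $b<\max S$. Let $b'$ be the next largest value of $|x_{-1}|$, or $0$ if there is none. Split the atom of $|x_{-1}|$ at $b$ between $b'$ and $b+\gamma$, keeping its mean. Attaching a uniform sign gives a symmetric $L$-valued variable $X\succeq x_{-1}$.

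The difference $\pi_X(t)-\pi_{x_{-1}}(t)$ is $O(\gamma t)$ on $[0,b+\gamma]$ and vanishes for larger $t$. By Lemma 4.2, the piecewise linear function $\pi_S-\pi_{x_{-1}}$ is positive on $(0,\max S)$. Hence $X\preceq S$ for small $\gamma>0$.

We have $\mathbf E|X^{(2)}|=\int_0^\infty(1-\mathbf P[|X|\le t]^2)\,dt$. If the top atoms of $|x_{-1}|$ and $|X|$ have masses $p>p'$, the splitting increases this integral by $(p-p')p(b-b')>0$. This supplies the strict inequality at $t=0$ that Lemma 4.2 lacks, so (7) applies to $W(x_{-1})$ and $\theta X^{(2)}$. We obtain
$$N(x_0)\le(1-\eta)N(X)\le(1-\eta)N(S)=(1-\eta)N(x_{-2})<a,$$
again a contradiction. □

**Proof of Proposition 1.4:** Part (a) is contained in Lemma 2.2.

(b) We have already seen that $\lambda_2(d)=m_d$ and $\lambda_3(2)\ge4/3$. Let $X$ and $X'\preceq X^{(2)}$ be symmetric and three-valued, nonzero with probabilities $p>0$ and $q>0$. Scale so that $\max X=1$. Then $|X^{(2)}|$ equals $2$ with probability $p^2/2$, and it is nonzero with probability $r=2p-3p^2/2\le2/3$. Hence
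$$\mathbf E|X'|\le F(q):=\min\{2q,\ q+p^2/2,\ 2p-p^2\}.$$
Put $g(p)=\max\{1,(3p/2)^{-3/5}\}$. It suffices to show that $F(q)g(q)/(pg(p))\le4/3$, for then $\mathbf E|X|\,g(p)$ grows by a factor of at most $4/3$ at each step of a chain.

The function $Fg$ increases on $(0,p^2/2]$, has no interior maximum on $[p^2/2,r]$, and does not increase on $[r,1]$. So we only need to check two points.

At $q=p^2/2$ the ratio increases in $p$ up to $p=2/3$ and decreases afterwards. Its maximum is $\frac23\,3^{3/5}<\frac43$.

At $q=r$, write $y=1-3p/2\in[-\frac12,1)$. The ratio is $\frac43(1+y/2)(1-y^2)^{-3/5}/g(p)$. For $y\ge0$ we need $1+y/2\le(1+y)^{3/5}$, which holds by concavity since $2^{3/5}>3/2$. For $y\le0$ we use $1+y/2\le1-y^2\le(1-y^2)^{3/5}$.

(c) Fix $n$, and take a chain from $\xi$ for each $d$. Since $X_k\preceq\xi^{(d^k)}$, the variable $d^{-k/2}X_k$ has fourth moment at most $3$. Pass to a subsequence along which its standard deviation tends to some $b_k$, for each $k\le n$. By the central limit theorem $d^{-(k+1)/2}X_k^{(d)}\to b_kG$, in $L^2$ under the quantile coupling.

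Under Strassen's coupling,
$$\|X_k^{(d)}\|_2^2-\|X_{k+1}\|_2^2=\|X_k^{(d)}-X_{k+1}\|_2^2 .$$
As $X_{k+1}$ is $L$-valued, it follows that $b_{k+1}^2\le(1-D_L)b_k^2$. Hence $\limsup_dd^{-n/2}V_n^*\le(1-D_L)^{n/2}$.

The optimal set $Q$ for $G$ is unique [4, Section 5], and therefore symmetric. Start from $X_0=\xi$. Let $X_{k+1}$ be the conditional mean of $X_k^{(d)}$ given the nearest point of $\|X_k^{(d)}\|_2\,Q$, with ties broken by a fair coin. This symmetric chain has $b_k^2=(1-D_L)^k$, and it gives $\liminf_dd^{-n/2}V_n\ge c_L(1-D_L)^{n/2}$ with $c_L>0$. Now apply (a), take $n$-th roots, and let $n\to\infty$. □

**Remarks:**

1. $D_L$ is the distortion of the Lloyd–Max quantizer [7]. Its first values are $D_2=1-2/\pi$, $D_3\approx0.190$ and $D_4\approx0.117$.

2. Let $\epsilon_L(k)$ be the symmetric threshold when $T_k$ is used as the period, and let $\epsilon_c=(1-d^{-1/(2h)})/2$. Proposition 1.3 of [8] shows that $\epsilon_2(k)\to\epsilon_c$. Theorem 1.2 and Proposition 1.4(c) give the rate for each fixed $L$:
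$$\epsilon_c-\epsilon_L(k)\sim\frac{d^{-1/(2h)}}{4hk}\log\frac1{1-D_L}.$$

## 5 Regular Trees

In this section $h=1$, all algorithms are allowed, and $\lambda=\lambda_L^*(d)$. Lemma 4.1 is no longer available. We show instead that for the variables of Lemma 4.3 the linear sum is nearly Gaussian, and that the comparison then holds in the norm $N$.

Suppose that Theorem 1.3 is false. By Proposition 3.1 there is then a sequence of distinct pairs $(d,L)\ne(2,2)$ for which the problem is solvable at some $\theta\le1/\lambda$. We may assume that $\theta=1/\lambda$. Indeed, a vertex can simulate a smaller $\theta$ by replacing each incoming message, with a suitable probability, by an independent sample from its unconditional law.

All limits below are taken along this sequence, and we pass to subsequences freely. The constants $c,C$ do not depend on the term of the sequence. We may assume that either $d\to\infty$, or $d$ is fixed and $L\to\infty$. In the second case $\lambda\to\sqrt d$. To see this, note that for $L>d^n$ all partial sums can be sent exactly, so that $2\lambda^n\ge V_n^*\ge\sqrt{d^n/2}$. In both cases we may therefore assume that
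$$d\theta^2\le2,\qquad\theta\le0.72,\qquad N(G)\to\nu>0 .$$

For a posterior mean $x$, let $u_1,\dots,u_d$ be independent copies of $\theta x$, and put
$$S=\sum_iu_i,\qquad H=\sum_i\operatorname{artanh}u_i,\qquad Z_\pm=\prod_i(1\pm u_i),$$
$$Z_{\rm e}=(Z_++Z_-)/2,\qquad Z_{\rm o}=(Z_+-Z_-)/2 .$$
Then $W(x)$ has the law of $\tanh H=Z_{\rm o}/Z_{\rm e}$ under the density $Z_{\rm e}$. Note that $Z_{\rm e}\ge\sqrt{Z_+Z_-}\ge(1-\theta^2)^{d/2}\ge c$.

Take $a$ and $x_k$ from Lemma 4.3. Unless stated otherwise, $x=x_{-1}$ and $W=W(x)$. Put $s=\|S\|_2\le\sqrt2$ and $y_i=u_i/s$. Let $e_k$ be the $k$-th elementary symmetric polynomial in the $y_i$. Thus $S=se_1$ and $Z_\pm=\sum_k(\pm s)^ke_k$.

**Lemma 5.1:** *We have $\|x_k\|_{16}\le Ca$ and $\|W(x_k)\|_{16}\le Ca$ for all $k\le0$. Also $ca\le\|x_0\|_1\le Cs$, $s\le Ca$, and*
$$\|y_1\|_{16}\le Cd^{-1/2},\qquad\|e_k\|_{16}\le C2^{-k}.$$

**Proof:** For the moment let $x$ be arbitrary, and let $\mathbf E_\pm$ denote expectation under the density $Z_\pm$. The variables $v_i=\operatorname{artanh}u_i$ remain independent under these densities, and $|v_i|\le|u_i|\,\theta^{-1}\operatorname{artanh}\theta$. Since $\mathbf Eu_1=0$, we have $|\mathbf E_\pm v_1|\le C\mathbf Eu_1^2$. Therefore $d\,|\mathbf E_\pm v_1^j|\le C\|x\|_{15}^j$ for $1\le j\le15$. Expanding $H^{16}$ according to the pattern of equal indices gives
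$$\mathbf EW(x)^{16}\le\tfrac12(\mathbf E_+H^{16}+\mathbf E_-H^{16})\le d(\operatorname{artanh}\theta)^{16}\|x\|_{16}^{16}+C\|x\|_{15}^{16}.$$
As $\operatorname{artanh}0.72<0.91$, the first coefficient is at most $2(0.91/0.72)^2\,0.91^{14}<0.9$.

Thus $M=\sup_k\|x_k\|_{16}\le1$ satisfies $M\le C\sup_k\|x_k\|_{15}$. By Lemma 2.3, $\|x_k\|_1\le Ca$. Interpolation gives $M\le Ca^\gamma M^{1-\gamma}$ for an absolute $\gamma>0$, so $M\le Ca$. The bounds on $W(x_k)$ and $s\le Ca$ follow.

Since $\|x_0\|_4\ge ca$, a second interpolation gives $\|x_0\|_1\ge ca$. On the other hand, $\|x_0\|_1\le\mathbf E|W|=\mathbf E|Z_{\rm o}|\le(\sinh s^2)^{1/2}\le Cs$. Hence $\|y_1\|_{16}\le C\theta\le Cd^{-1/2}$.

For complex $t$ with $|t|=2$ we have $\mathbf E|1+ty_1|^{16}\le1+C(\mathbf Ey_1^2+\mathbf Ey_1^{16})\le1+C/d$. So $\|\prod_i(1+ty_i)\|_{16}\le C$, and Cauchy's formula gives the bound on $e_k$. □

**Lemma 5.2:** *Suppose that $d$ is fixed. Then $N(X)\to\nu\|X\|_2$ for every centered $X\in L^4$. Moreover, $s\to0$ and $\sqrt d\,y_1\to G$ in law.*

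**Proof:** If $X$ takes finitely many values and $j$ is fixed, then $N(X)=\lambda^{-j}N(X^{(d^j)})$ for large $L$. Let $L\to\infty$ and then $j\to\infty$. The central limit theorem and Lemma 2.3 give $N(X)\to\nu\|X\|_2$. Approximation in $L^4$ extends this to all $X$.

For each $n$, $\|x_0\|_1$ is at most $\mathbf E|\mathbf E[\sigma\mid\text{labels at depth }n]|$. This quantity is continuous in $\theta$, and at $\theta=d^{-1/2}$ it tends to $0$ as $n\to\infty$ by [2]. So $\|x_0\|_1\to0$, and $a,s\to0$ by Lemma 5.1.

We may assume that $x_k/a\to X_k$ in law for every $k\le0$. Since $a\to0$, we get $W(x_k)/a\to d^{-1/2}X_k^{(d)}$ in law. The moment bounds then give
$$X_{k+1}\preceq d^{-1/2}X_k^{(d)},\qquad\nu\|X_k\|_2\le1=\nu\|X_0\|_2 .$$
The first relation says that $\|X_k\|_2$ is nondecreasing in $k$. It implies more precisely that $\|X_{k+1}\|_2\le\|X_k\|_2$, that is, the variances do not decrease as we go back from $k=0$; this is the direction we use. By the second relation they are all equal, so the first relation is an equality in law. Thus for every $j$ the variable $X_{-1}$ is a normalized sum of $d^j$ independent copies of $X_{-1-j}$, whose sixteenth moments are bounded. So $X_{-1}$ is normal, with positive variance. □

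If $d\to\infty$, Lemma 5.1 gives $e_1\to G$ in law, and $\sum y_i^2\to1$ and $\sum|y_i|^3\to0$ in probability. So in both cases
$$N(S)/s\to\nu,\qquad\ell_S/s\to I:=\ell_G\ \text{ uniformly},\qquad H/s-e_1\to0\ \text{ in probability}. \tag{8}$$
If $p=\mathbf P[G>z]$ and $\phi$ is the normal density, then $I(p)=\phi(z)$ and $I'(p)=z$. In particular $I''<0$. Write $\bar p=\min(p,1-p)$ and
$$\Gamma(p)=s^{-3}\big(\ell_S(p)-\ell_W(p)\big).$$

**Lemma 5.3:** *(a) $\Gamma(p)\ge-C\bar p^{\,7/8}$ for all $p$.*

*(b) There is a continuous function $\psi\ge0$ on $(0,1)$ such that $\Gamma\ge\psi-o(1)$ uniformly on compact subsets. It is positive everywhere, except at $p=1/2$ when $d=2$.*

**Proof:** We have $\ell_W(p)=\mathbf E[\varphi Z_{\rm o}]$, where $\varphi$ is a threshold function of $H$, possibly fractional at the threshold, with $\mathbf E[\varphi Z_{\rm e}]=p$. Put $p'=\mathbf E\varphi$, so that $\mathbf E[\varphi S]\le\ell_S(p')$.

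(a) Replacing $x$ by $-x$ if necessary, assume that $p\le1/2$. Since $Z_{\rm e}\ge c$, we have $p'\le Cp$. Lemma 5.1 gives $\|Z_{\rm e}-1\|_{16}\le Cs^2$ and $\|Z_{\rm o}-S\|_{16}\le Cs^3$. By Hölder's inequality,
$$|p-p'|\le Cs^2p^{15/16},\qquad\ell_W(p)\le\ell_S(p')+Cs^3p^{15/16}.$$
A slope of $\ell_S$ at $p$ is an upper $p$-quantile of $S$, so its absolute value is at most $Csp^{-1/16}$. By concavity, $\ell_S(p')\le\ell_S(p)+Cs^3p^{7/8}$.

(b) Suppose first that $s\to s_*>0$. Then $d\to\infty$, and $(H,Z_\pm)$ converges in law to $(s_*G,\exp(\pm s_*G-s_*^2/2))$, with $Z_\pm$ bounded in $L^2$. So $W$ converges in law, and $\ell_W$ converges uniformly to a continuous function $v$. Taking $\varphi=\mathbf 1_{G>z}$ in the limit shows that $p\pm v(p)=\mathbf P[G>z\mp s_*]$ for some $z$. Since $1/I$ is strictly convex,
$$2s_*=\int_{p-v(p)}^{p+v(p)}\frac{dq}{I(q)}>\frac{2v(p)}{I(p)} .$$
We take $\psi=s_*^{-3}(s_*I-v)$.

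Suppose now that $s\to0$, and put $\kappa=\lim1/d$. Let $p$ vary along the sequence and tend to $\mathbf P[G>z]$, where $z\in\mathbb R$. We have
$$p-p'=s^2\mathbf E[\varphi e_2]+O(s^4),\qquad\ell_W(p)\le\ell_S(p')+s^3\mathbf E[\varphi e_3]+O(s^5).$$
By (8) and concavity, the slopes of $\ell_S/s$ between $p'$ and $p$ tend to $z$. Hence
$$\Gamma(p)\ge z\,\mathbf E[\varphi e_2]-\mathbf E[\varphi e_3]-o(1).$$
By (8), also $\varphi-\mathbf 1_{e_1>z}\to0$ in probability.

The triple $(e_1,e_2,e_3)$ converges in law and is bounded in $L^2$. In the limit, the conditional means of $e_2$ and $e_3$ given $e_1=G$ are
$$\tfrac12(1-\kappa)(G^2-1),\qquad\tfrac16(1-\kappa)(1-2\kappa)(G^3-3G).$$
For $d\to\infty$ this follows from Newton's identities. For fixed $d$, the limiting $y_i$ are independent normal variables by Lemma 5.2, and it follows from $\mathbf E[y_1\cdots y_k\exp(tG-t^2/2)]=(t/d)^k$. Integrating over $G>z$, we obtain $\liminf\Gamma(p)\ge\psi(\mathbf P[G>z])$, where
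$$\psi(\mathbf P[G>z])=\tfrac16(1-\kappa)\,\phi(z)\big((2+2\kappa)z^2+1-2\kappa\big).$$
This vanishes only when $\kappa=1/2$ and $z=0$. □

**Proof of Theorem 1.3:** Every continuous concave function on $[0,1]$ which vanishes at the endpoints is $\ell_X$ for some centered $X$. These functions add under the quantile coupling. So $\ell_X\le\ell_Y+\ell_{Y'}$ implies $N(X)\le N(Y)+N(Y')$. Define $R$ by $\ell_R(p)=\bar p^{\,4/5}$. Then $R\in L^4$, so $N(R)\le C_0$ for an absolute constant $C_0$.

We claim that there is a fixed centered $Y\in L^4$ with
$$\ell_Y\ge I-\psi,\qquad\limsup N(Y)<\nu .$$
Suppose that $\psi$ is positive everywhere. Put $b=\nu/(2C_0)$ and $\ell_Y=(1-\eta)I+\eta b\,\ell_R$. Near the endpoints $b\,\ell_R\ge I$, so $\ell_Y\ge I$ there. On the remaining compact interval $\eta I\le\psi$ if $\eta>0$ is small. Finally, $\limsup N(Y)\le(1-\eta/2)\nu$.

If $d=2$, choose instead a nonzero smooth function $0\le\chi\le\psi$ with compact support in $(0,1/2)$, so small that $I-\chi$ is concave. Put $\ell_Y=I-\chi$. Then $Y\preceq G$ and the two laws differ, so $\|Y\|_2<1$. Lemma 5.2 proves the claim in this case.

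Now write
$$\ell_W=\Big(1-\frac{s^2}2\Big)\ell_S+\frac{s^3}2\Big(\frac{\ell_S}s-2\Gamma\Big),$$
and recall that $s^2\le2$. On compact subsets of $(0,1)$, the last bracket is at most $\ell_Y+o(1)$ by (8) and Lemma 5.3(b). It is everywhere at most $C\bar p^{\,7/8}$, by Lemma 5.3(a) and the bound $\ell_S\le Cs\bar p^{\,15/16}$. Since $7/8>4/5$, it is at most $\ell_Y+o(1)\ell_R$ on all of $[0,1]$. Therefore
$$N(W)\le N(S)-\frac{s^3}2\Big(\frac{N(S)}s-N(Y)-o(1)\Big)<N(S)$$
far enough along the sequence. But $a=N(x_0)\le N(W)$, while $N(S)=\lambda\theta N(x_{-1})\le a$. This contradiction proves the theorem. □

## 6 Discussion

### 6.1 A Gain from Breaking the Symmetry

Although the model is symmetric, the best algorithm need not be. For $d=2$ the rule below is the AND/OR amplifier of Valiant [12]. Alternating rules of this kind also appear in [6], as an obstacle to impossibility proofs.

**Claim:** *For every even $d$, $\lambda_2^*(d)>m_d$.*

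**Proof:** Let $f(p)=\mathbf P[\mathrm{Bin}(d,p)>d/2]$. Then $f(1/2)=1/2-m_d/(2d)$ and $f'(1/2)=m_d$. The derivative is proportional to $p^{d/2}(1-p)^{d/2-1}$, so it increases strictly up to $p_1=d/(2d-2)$. Hence $f(p_1)\ge f(1/2)+m_d/(2d-2)>1/2$. It follows that $f(p)=1-p$ for some $p\in(1/2,p_1)$, and that $f'(p)>m_d$.

Let $B_1,\dots,B_d$ be independent Bernoulli($p$) variables, and let $B$ be the indicator of $\sum B_i\le d/2$. Then $B$ is again Bernoulli($p$), and
$$\mathbf E\Big[\sum_i(B_i-p)\,\Big|\,B\Big]=-f'(p)(B-p).$$
Iterating gives a chain from $\xi$ with growth rate $f'(p)$. □

By Proposition 3.1, for every $T$ with an even number of leaves, random one-bit rules that depend on the generation succeed beyond the threshold of [8]. For example, $\lambda_2^*(2)\ge\sqrt5-1$, whereas $m_2=1$.

### 6.2 Open Problems

The proof of Theorem 1.3 uses compactness, and it gives no bound on the exceptional pairs. Are there any? Does the criterion $\lambda_L^*(d)\theta>1$ remain necessary on periodic trees which are not regular?

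Our impossibility results include the algorithms which repeat one fixed rule, but the algorithms of Section 3 may have a long period. When does a single rule attain $\lambda_L(d)$ in (2)? It does in the two cases of Proposition 1.4(b). Finally, we have not considered rules which differ between vertices of the same generation.

## References

[1] Barabanov, N. E. (1988) Lyapunov indicator of discrete inclusions I, *Autom. Remote Control* **49**, 152–157.

[2] Bleher, P. M., Ruiz, J. and Zagrebnov, V. A. (1995) On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice, *J. Stat. Phys.* **79**, 473–482.

[3] Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J. (2000) Broadcasting on trees and the Ising model, *Ann. Appl. Probab.* **10**, 410–433.

[4] Graf, S. and Luschgy, H. (2000) *Foundations of Quantization for Probability Distributions*, Lecture Notes in Math. 1730, Springer.

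[5] Gu, Y., Roozbehani, H. and Polyanskiy, Y. (2020) Broadcasting on trees near criticality, arXiv:2005.07801.

[6] Jain, V., Koehler, F., Liu, J. and Mossel, E. (2019) Accuracy-memory tradeoffs and phase transitions in belief propagation, *Conference on Learning Theory*; arXiv:1905.10031.

[7] Max, J. (1960) Quantizing for minimum distortion, *IRE Trans. Inform. Theory* **6**, 7–12.

[8] Mossel, E. (1998) Recursive reconstruction on periodic trees, *Random Structures Algorithms* **13**, 81–97.

[9] Roch, S. and Wang, K.-C. (2021) Sufficient condition for root reconstruction by parsimony on binary trees with general weights, *Electron. Commun. Probab.* **26**, 1–13.

[10] Shaked, M. and Shanthikumar, J. G. (2007) *Stochastic Orders*, Springer.

[11] Steel, M. and Charleston, M. (1995) Five surprising properties of parsimoniously colored trees, *Bull. Math. Biol.* **57**, 367–375.

[12] Valiant, L. G. (1984) Short monotone formulae for the majority function, *J. Algorithms* **5**, 363–366.

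[13] Yu, Q. and Polyanskiy, Y. (2022) Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations, arXiv:2211.15242.

*Correction to the proof of Lemma 5.2:* "nondecreasing in $k$" should read "nonincreasing in $k$". The inequality $\|X_{k+1}\|_2\le\|X_k\|_2$ stated in the sentence after it is the correct one, and it is the one used.
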